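\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\CF}{\operatorname{CF}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Exponential Memory Separations\\ without Strong $k$-Contextuality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong $k$-contextuality has been proposed as a way to recognize sequence modeling tasks on which quantum generative models need far less memory than classical ones. We examine this proposal for empirical models, in which the tokens of a context may be queried in any order and any number of times. For every fixed $\epsilon>0$, we construct empirical models with $\poly(n)$-bit tokens that a quantum hidden Markov model with $O(n)$ qubits and $\poly(n)$ classical bits reproduces to total variation error $\epsilon$, while every classical hidden Markov model with $2^{n/2}$ bits has error at least $1-\epsilon$. These models are not strongly contextual. We also prove that when input and output tokens have polynomial length, the strong $k$-contextuality lower bound can never certify a superpolynomial separation. The contextual fraction, in contrast, gives the largest possible performance gap. If tokens have polynomial length and an accurate polynomial-memory quantum model exists, then some polynomial-memory classical model has error essentially at most the contextual fraction. Our construction asymptotically attains this bound at every value between $0$ and $1$.
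\end{abstract}

\begin{IEEEkeywords}
contextuality, quantum machine learning, hidden Markov models, memory separations
\end{IEEEkeywords}

\section{Introduction}

A practitioner deciding whether to model a data set on a quantum computer would like to read the answer from the correlations in the data. Teo \emph{et al.}~\cite{teo} proposed a way to do this. They describe a task as an \emph{empirical model}~\cite{ab}, assign to it a \emph{contextuality number} $k$, and show that a classical hidden Markov model (HMM) needs more than $k$ states to reach finite relative entropy. They then suggest large $k$ as a sign of possible quantum advantage. Their work leaves open how large the advantage on an empirical model can be, how a quantum model achieving it would be built, and whether $k$ detects it.

We address these questions for \emph{short} tokens, whose length in bits is polynomial in the size of the quantum model. This is the regime in which a model can process each token efficiently.

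Our main result, Theorem~\ref{thm:main}, is that the advantage can be exponential and can survive almost maximal error. For each fixed $\epsilon$, a quantum model with $O(n)$ qubits and $\poly(n)$ classical bits has total variation error at most $\epsilon$ on a task where classical models with $2^{n/2}$ bits have error at least $1-\epsilon$. The contextuality number of this task is zero.

Two further results explain what measures of contextuality can say about such separations. Theorem~\ref{thm:cf} and Corollary~\ref{cor:cf} show that the \emph{contextual fraction}~\cite{cf} is asymptotically the largest error that can be forced on polynomial-memory classical models by a task with an accurate polynomial-memory quantum model. Contextuality is therefore necessary for the advantage. Theorem~\ref{thm:k} shows that $\log_2(k+1)$ is at most about the quantum memory times the token length. With short tokens, then, the lower bound of Ref.~\cite{teo} cannot certify any superpolynomial separation.

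The memory cost of contextuality was first studied for small sets of observables~\cite{kleinmann,fagundes,trandafir}, and Fagundes and Kleinmann asked whether a quantum memory advantage is possible when all queries are compatible~\cite{fagundes}. Stabilizer measurements give quadratic separations~\cite{kwb,gao,yang}. Hypergraph states give separations of any polynomial degree against smooth networks, and an exponential one if trainability is given up~\cite{ag}. These stabilizer and hypergraph tasks allow gates or incompatible measurements within one sequence. Bell scenarios~\cite{bct} and orthogonality graphs~\cite{prakash} give exponential separations, but their tokens are exponentially long, and a classical model needs to store only one of them. Exponential separations with short tokens are known for data streams~\cite{gkkrw,kpv,zhao}. There the answer is produced after the data and depends on which data were read, which the consistency condition of an empirical model forbids. To our knowledge, Theorem~\ref{thm:main} is the first superpolynomial memory separation for an empirical model with short tokens.

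Our results concern expressivity, and we make no claim about training. The empirical model we construct is exactly consistent, but the quantum model only approximates it, using measurements that do not exactly commute. The hard sequences are exponentially long, as they must be, since a classical model could store a short sequence in full.

Sec.~\ref{sec:background} fixes the definitions, and Sec.~\ref{sec:separation} proves the separation. Secs.~\ref{sec:cf} and~\ref{sec:k} treat the contextual fraction and the contextuality number. Two estimates are deferred to the Appendix.

\section{Background}\label{sec:background}

\subsection{Hidden Markov models}

Let $X$ and $O$ be finite sets of input and output tokens. An HMM has a finite state space $\varLambda$ and a fixed initial state. On reading $x$ in state $\lambda$, it emits $o$ with probability $q(o\mid\lambda,x)$ and then moves to $\lambda'$ with probability $t(\lambda'\mid\lambda,x,o)$. Its \emph{memory} is $\log_2|\varLambda|$ bits. We place no computational restriction on $q$ or $t$, so the class includes every classical autoregressive model with that much persistent storage.

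A quantum HMM (QHMM) with memory $N$ holds a density matrix on $\mathbb{C}^{2^N}$, starting from a fixed one. On reading $x$ it applies a quantum instrument $\{\Phi_{x,o}\}_{o\in O}$ and emits the outcome~\cite{monras}. Any classical registers count toward $N$. This class is broader than the basis-enhanced HMMs trained in Ref.~\cite{teo}.

For either kind of model, $p(\cdot\mid\bm{x})$ denotes the output distribution on the input sequence $\bm{x}$. We write $\TV$ for total variation distance and $D(\cdot\|\cdot)$ for relative entropy in nats.

\subsection{The contextuality framework}

An empirical model $e$ consists of a cover $\mathcal{M}$ of $X$ by subsets called \emph{contexts}, and a distribution $e_C$ on $O^C$ for each $C\in\mathcal{M}$. It must be \emph{consistent}: $e_C$ and $e_{C'}$ have the same marginal on $C\cap C'$~\cite{ab}.

A finite sequence $\bm{x}$ is \emph{admissible} if all its tokens lie in one context $C$. Any order and any repetitions are allowed. The target $e(\cdot\mid\bm{x})$ is the law of $(g(x_1),g(x_2),\ldots)$ for $g\sim e_C$, which by consistency does not depend on $C$. The \emph{error} of a classical or quantum model is
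\begin{equation}
\sup_{\bm{x}\text{ admissible}}\TV\big(p(\cdot\mid\bm{x}),e(\cdot\mid\bm{x})\big).
\end{equation}
The criterion in Ref.~\cite{teo} is \emph{finite relative entropy} $D(p\|e)$. It says that $p$ never produces an output outside the support of $e(\cdot\mid\bm{x})$.

A global assignment $g\in O^X$ \emph{covers} $C$ if $g|_C\in\supp(e_C)$. The contextuality number is the integer $k$ such that $k+1$ assignments, and no fewer, cover all contexts. This restates the definition by partitions in Ref.~\cite{teo}, with one assignment for each part. The model is strongly contextual exactly when $k\geq1$.

The contextual fraction $\CF(e)$ is the least $c\in[0,1]$ for which some distribution $\nu$ on $O^X$ satisfies
\begin{equation}\label{eq:cf}
(1-c)\,\nu|_C\leq e_C\quad\text{for all }C\in\mathcal{M}.
\end{equation}
It vanishes exactly for noncontextual models~\cite{cf}.

\section{A separation at contextuality number zero}\label{sec:separation}

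\begin{theorem}[Exponential memory separation]\label{thm:main}
For infinitely many $n$, and for every $\epsilon\in[n^{-10},1/4]$, there is an empirical model $e$ with $O=\{0,1\}$, $|X|\leq2^{n^8}$, and contextuality number $0$, with the following properties.
\begin{enumerate}
\item[(a)] Some QHMM has error at most $\epsilon$. It stores $\ell n$ qubits and $\ell(n^8+1)$ classical bits, where $\ell=O(\epsilon^{-3}\log^4(1/\epsilon))$, and it uses $\poly(n)$ two-qubit gates per token.
\item[(b)] There is a distribution $\mathcal{D}$ on admissible sequences, of length at most $2^n$ and without repetitions, such that every HMM with at most $2^{n/2}$ bits of memory satisfies
\begin{equation}
\E_{\bm{x}\sim\mathcal{D}}\TV\big(p(\cdot\mid\bm{x}),e(\cdot\mid\bm{x})\big)\geq1-\epsilon.
\end{equation}
\end{enumerate}
\end{theorem}

The task is to sample from a stream of \emph{points} and of sets of points, which we call \emph{cells}. The model must mark a few random tokens as they arrive, subject to one rule: if a point is marked, then so is the cell containing it. After declining exponentially many cells, the model must therefore avoid marking their points, while still marking some points elsewhere.

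The quantum model represents points by vectors and cells by subspaces. Declining a cell removes its subspace from the state of the register, and one register can absorb exponentially many such removals. A classical model instead uses its state to select a rule for marking the next point. Unless it has doubly exponentially many rules, every rule that marks points often enough also marks points in declined cells.

Several ingredients come from earlier work. Measuring a stream of projectors until one succeeds is used in sequential decoding~\cite{glm}. The use of negative outcomes to delete parts of a state is central to the streaming algorithm of Kallaugher, Parekh, and Voronova~\cite{kpv}. Our cells are modeled on hidden matchings~\cite{gkkrw}, and Lemma~\ref{lem:spread} is a discrete counterpart of the subspace sampling theorem of Klartag and Regev~\cite{kr}. Hypercontractivity obstructs classical coordination in a similar way in the Khot--Vishnoi game~\cite{brsw}.

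\subsection{Definition}

Let $r$ be a power of two, and set
\begin{equation}
s=r^3,\quad a=r^7,\quad d=a^r=2^n,\quad R=s^r=d^{3/7}.
\end{equation}
Let $w=\lceil3\ln(8/\epsilon)\rceil$, let $\gamma$ be the largest power of two not exceeding $\epsilon/(512w)$, and let $\ell=32w/\gamma^3$. Then
\begin{equation}\label{eq:params}
16\ell\gamma^4\leq\epsilon,\qquad(2/3)^w\leq\epsilon/8,
\end{equation}
and both $\ell$ and $1/\gamma$ are at most $\poly(n)$. Throughout, $r$ is sufficiently large, uniformly in $\epsilon$.

\subsubsection{Tokens}
A \emph{point} is a tuple $z=(z^1,\ldots,z^r)$ with $z^j\in\{\pm1\}^a$. Its projector $\Pi_z$ on $(\mathbb{C}^a)^{\otimes r}=\mathbb{C}^d$ is the rank-one projector onto $z^1\otimes\cdots\otimes z^r$.

Call a map $h:[a]\to[s]$ \emph{balanced} if each of its $s$ fibers is nonempty and has size at most $(1+1/r)a/s$. A \emph{cell} is a tuple $W=(h^j,\sigma^j)_{j=1}^r$ with $h^j$ balanced and $\sigma^j\in\{\pm1\}^a$. We write $z\in W$ if there are $y^1,\ldots,y^r\in\{\pm1\}^s$ with
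\begin{equation}\label{eq:member}
z^j_i=\sigma^j_i\,y^j_{h^j(i)}\quad\text{for all }i,j.
\end{equation}
Each cell thus contains $2^{sr}$ points. Let $v^j_\beta$ be the unit vector proportional to the restriction of $\sigma^j$ to the fiber of $h^j$ over $\beta$. The projector of $W$ is
\begin{equation}
\Pi_W=\bigotimes_{j=1}^r\sum_{\beta=1}^s|v^j_\beta\rangle\langle v^j_\beta|.
\end{equation}
It has rank $R$, and $z\in W$ implies $\Pi_z\leq\Pi_W$.

The vocabulary $X$ consists of all points and cells, so $|X|\leq2^{ar}+(2s)^{ar}\leq2^{n^8}$. For uniformly random tokens,
\begin{equation}\label{eq:iso}
\E_z\Pi_z=\frac{I}{d},\quad\E_W\Pi_W=\frac{R}{d}I,\quad\E_{z\in W}\Pi_z\leq\frac{3}{R}\Pi_W.
\end{equation}
The first two identities follow from invariance under sign changes and permutations of the coordinates in each factor. For the third, averaging over $y^j$ makes the $j$th factor diagonal in the vectors $v^j_\beta$. Each eigenvalue is a fiber size divided by $a$, hence at most $(1+1/r)/s$, and $(1+1/r)^r\leq3$.

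\subsubsection{Contexts}
Two distinct tokens are \emph{related} if one is a point belonging to the other, and \emph{unrelated} otherwise. Fix $C\subseteq X$. For $x\in C$, let $E_x$ project onto the span of the ranges of $\Pi_{x'}$, over all $x'\in C$ unrelated to $x$. Define the \emph{defect}
\begin{equation}
\Delta(C)=\sum_{x\in C}\tr(\Pi_xE_x).
\end{equation}
For a cell $W\in C$, let $c_W$ count the points of $C$ belonging to $W$. Call a point of $C$ \emph{free} if it belongs to no cell of $C$. Let $\omega(C)$ be the number of free points plus $R$ times the number of cells.

We declare $C$ a context if each of its points belongs to at most one of its cells, and
\begin{equation}\label{eq:context}
\max_{W\in C}c_W\leq R,\quad\omega(C)\leq d/2,\quad\Delta(C)\leq16\gamma^4d.
\end{equation}
Every singleton is a context. Deleting a token from a context increases none of the three quantities, so subsets of contexts are contexts.

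\subsubsection{Distributions}
For a context $C$, define a distribution $\pi_C$ on its subsets by giving
\begin{itemize}
\item probability $1/d$ to $\{z\}\cup\{W\in C:z\in W\}$, for each point $z\in C$;
\item probability $(R-c_W)/d$ to $\{W\}$, for each cell $W\in C$;
\item the remaining probability $1-\omega(C)/d$ to $\varnothing$.
\end{itemize}
Let $e_C$ be the law of the indicator function of the union of $\ell$ independent draws from $\pi_C$. Tokens with output $1$ are \emph{marked}.

For $C'\subseteq C$, intersecting a draw from $\pi_C$ with $C'$ gives a draw from $\pi_{C'}$. Indeed, the set associated with a retained point keeps probability $1/d$, and each deleted point of a retained cell $W$ passes its probability to $\{W\}$. The family $\{e_C\}$ is therefore consistent. Since $\pi_C(\varnothing)\geq1/2$, the all-zero assignment covers every context, and the contextuality number is $0$.

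\subsection{Proof of quantum memory upper bound}

We first simulate one draw from $\pi_C$. The machine has a register $\mathbb{C}^d$, initially maximally mixed, and a classical record, initially blank. To \emph{test} $x$ is to measure $\{\Pi_x,I-\Pi_x\}$. On the first outcome the machine outputs $1$ and overwrites the record with $x$; on the second it outputs $0$. A token $x$ is handled as follows.
\begin{itemize}
\item If the record is blank, test $x$.
\item If the record is a cell $W$, test $x$ when $x$ is a point of $W$. Otherwise output $1$ exactly when $x=W$.
\item If the record is a point $z$, output $1$ exactly when $x$ is $z$ or a cell containing $z$.
\end{itemize}

\begin{lemma}[The error is bounded by the defect]\label{lem:quantum}
Let $C$ be the set of tokens occurring in an admissible sequence. The output of this machine is within total variation distance $\Delta(C)/d$ of the output prescribed by one draw from $\pi_C$.
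\end{lemma}

The bound does not depend on the length of the sequence. The reason is that a failed test acts as the identity on every vector orthogonal to the tested subspace, however often it is repeated.

\begin{proof}
We bound from below the probability of each output in the support of $\pi_C$. If the test outcomes correspond to the product of projectors $A$, their probability is $\|A\|_F^2/d$. We use the following observation. Let $\Pi$ and $E$ be projectors, and let $Q$ be any product of operators $I-\Pi_x$ with $\Pi_x\leq E$. Then $Q(I-E)=I-E$, and so
\begin{equation}\label{eq:survive}
\|\Pi Q\|_F^2\geq\|\Pi Q(I-E)\|_F^2=\tr\Pi-\tr(\Pi E).
\end{equation}

\emph{The empty set.} This output occurs if every test fails. The ranges of the projectors of $C$ span a space of dimension at most $\omega(C)$. Equation~\eqref{eq:survive} with $\Pi=I$ gives probability at least $1-\omega(C)/d$.

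\emph{The set associated with a point $z$.} Suppose first that no cell containing $z$ occurs before the first occurrence of $z$. The desired output results if all tests before that occurrence fail and the test of $z$ succeeds. The corresponding operator is $\Pi_zQ$, where $Q$ involves only tokens unrelated to $z$.

Suppose instead that the cell $W\ni z$ occurs first. The desired output results if the first tests of $W$ and of $z$ succeed and all other tests fail. The operator is $\Pi_zQ_2\Pi_WQ_1$, where $Q_1$ and $Q_2$ involve only tokens unrelated to $z$. The tokens in $Q_2$ are points of $W$, so $Q_2$ commutes with $\Pi_W$. Since $\Pi_z\Pi_W=\Pi_z$, the operator equals $\Pi_zQ_2Q_1$.

In both cases, Eq.~\eqref{eq:survive} gives probability at least $(1-\tr(\Pi_zE_z))/d$.

\emph{The set $\{W\}$.} This output results if the first test of $W$ succeeds and all other tests fail. The operator is $Q_2\Pi_WQ_1=\Pi_WQ_2Q_1$. Let $E$ project onto the span of the range of $E_W$ and the $c_W$ points of $C$ in $W$. Then $E-E_W$ is a projector of rank at most $c_W$. Equation~\eqref{eq:survive} gives probability at least $(R-c_W-\tr(\Pi_WE_W))/d$.

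The total variation distance is the sum of the amounts by which the machine's probabilities fall short of those of $\pi_C$. This sum is at most $\Delta(C)/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run $\ell$ independent copies of the machine and output the OR of their outputs. By Lemma~\ref{lem:quantum} and Eqs.~\eqref{eq:params} and~\eqref{eq:context}, the error is at most $16\ell\gamma^4\leq\epsilon$. Each copy stores $n$ qubits and at most one token.

Each $\Pi_x$ is a tensor product of $r$ explicit projectors in dimension $a=\poly(n)$. To test $x$, compute the $r$ outcomes coherently into ancillas, measure their AND, and uncompute. This takes $\poly(n)$ general two-qubit gates.
\end{proof}

\subsection{Proof of classical memory lower bound}

Set $K=\gamma^2d/R$ and $T=\gamma^3d$, both of which are integers. Generate a sequence
\begin{equation}\label{eq:hard}
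\bm{x}=(W_1,\ldots,W_K,z_1,\ldots,z_T)
\end{equation}
as follows. The cells are independent and uniform. Independently for each $i$, draw a label $J_i$ that is $0$ with probability $1/2$ and otherwise uniform in $[K]$. If $J_i=0$, let $z_i$ be a uniform point. Otherwise let $z_i$ be a uniform point of $W_{J_i}$.

The next two lemmas are proved in the Appendix.

\begin{lemma}[Random sequences are admissible]\label{lem:random}
Let $\mathcal{G}$ be the event that the tokens in Eq.~\eqref{eq:hard} are distinct and form a context, that $z_i\in W_j$ only when $J_i=j$, and that at least $T/4$ labels are $0$. Then $\Pr[\mathcal{G}]\geq1/2$.
\end{lemma}

\begin{lemma}[A marking rule spreads over many cells]\label{lem:spread}
Let $f$ map points to $[0,1]$, with mean $u\geq d^{-2}$, and let $F(W)=\E_{z\in W}f(z)$. Then $\E_WF=u$ and $\E_WF^2\leq8ru^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
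Let $\mathcal{D}$ be the law of $\bm{x}$ conditioned on $\mathcal{G}$. Say that an output \emph{passes} if
\begin{enumerate}
\item[(i)] at most $\ell$ cells are marked;
\item[(ii)] no marked point belongs to an unmarked cell of $\bm{x}$;
\item[(iii)] at least $w$ free points are marked.
\end{enumerate}
It suffices to show that
\begin{equation}\label{eq:test}
\E_{\mathcal{D}}\,e(\text{pass}\mid\bm{x})\geq1-\frac{\epsilon}{2},\quad\E_{\mathcal{D}}\,p(\text{pass}\mid\bm{x})\leq\frac{\epsilon}{2}.
\end{equation}

\emph{The target passes.} Under $e$, conditions (i) and (ii) always hold. While fewer than $w$ free points are marked, each draw from $\pi_C$ marks a new one with probability at least $(T/4-w)/d\geq\gamma^3/8$. A binomial variable with $\ell$ trials and success probability $\gamma^3/8$ has mean $4w$. By the Chernoff bound, (iii) fails with probability at most $\exp(-w)\leq\epsilon/2$.

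\emph{No classical state avoids the declined cells.} Fix an HMM with $m\leq2^{\sqrt d}$ states, and run it on the unconditioned sequence. For a state $\lambda$, let $f_\lambda(z)=q(1\mid\lambda,z)$, and define $u_\lambda$ and $F_\lambda$ as in Lemma~\ref{lem:spread}. Call $\lambda$ \emph{active} if $u_\lambda\geq d^{-2}$.

For active $\lambda$, put $\widetilde F_\lambda=\min(F_\lambda,16ru_\lambda)$. The inequality $(F-\tau)_+\leq F^2/(4\tau)$ and Lemma~\ref{lem:spread} give $\E\widetilde F_\lambda\geq7u_\lambda/8$. By Hoeffding's inequality,
\begin{equation}\label{eq:typical}
\frac1K\sum_{j=1}^K\widetilde F_\lambda(W_j)\geq\frac34u_\lambda
\end{equation}
except with probability $\exp(-K/(2^{13}r^2))$. Since $K=\gamma^2d^{4/7}$ and $m\leq2^{\sqrt d}$, Eq.~\eqref{eq:typical} holds for all active states at once, except with probability $1/d$.

When it does, every active $\lambda$ and every $B\subseteq[K]$ with $|B|\leq\ell$ satisfy
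\begin{equation}\label{eq:declined}
\frac1K\sum_{j\notin B}F_\lambda(W_j)\geq\Big(\frac34-\frac{16r\ell}{K}\Big)u_\lambda\geq\frac{u_\lambda}{2}.
\end{equation}

\emph{The classical model fails.} Condition on cells for which Eq.~\eqref{eq:declined} holds, and on the run of the HMM over these cells. Let $B$ index the marked cells. We may assume $|B|\leq\ell$, since otherwise (i) fails. Call step $i$ a \emph{hit} if $z_i$ is marked and $J_i=0$. Call it a \emph{violation} if $z_i$ is marked and $J_i\in[K]\setminus B$.

Given the cells, the pair $(J_i,z_i)$ is independent of the past. If the current state is $\lambda$, a hit therefore has conditional probability $u_\lambda/2$. If $\lambda$ is active, a violation has conditional probability at least $u_\lambda/4$, by Eq.~\eqref{eq:declined}.

Let $H_i$ count the hits made from active states in the first $i$ steps. Set $Y_i=(3/2)^{H_i}$ if there has been no violation, and $Y_i=0$ otherwise. From an inactive state $Y_i$ cannot increase. From an active state,
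\begin{equation}
\E[Y_i\mid\text{past}]\leq Y_{i-1}\Big(1+\frac12\cdot\frac{u_\lambda}{2}-\frac{u_\lambda}{4}\Big)=Y_{i-1}.
\end{equation}
Hence $\E Y_T\leq1$, and the probability that $H_T\geq w$ with no violation is at most $(2/3)^w$. The probability of any hit from an inactive state is at most $Td^{-2}\leq1/d$.

On $\mathcal{G}$, passing requires at least $w$ hits and no violation. Using $\Pr[\mathcal{G}]\geq1/2$ and Eq.~\eqref{eq:params}, we conclude that
\begin{equation}
\E_{\mathcal{D}}\,p(\text{pass}\mid\bm{x})\leq2\big((2/3)^w+2/d\big)\leq\epsilon/2.\qedhere
\end{equation}
\end{proof}

The proof never uses the transition rule of the HMM. It applies even if the state is recomputed from the entire history before each token is read.

The separation also holds for the forward relative entropy $D(e\|p)$, the loss minimized in maximum-likelihood training.

\begin{corollary}[Separation in forward relative entropy]
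For the model above with $\epsilon=n^{-9}$, some QHMM with $\poly(n)$ memory has $D(e\|p)=O(1/n)$ on every admissible sequence. Every HMM with at most $2^{n/2}$ bits has $\E_{\mathcal{D}}D(e\|p)\geq8\ln n$.
\end{corollary}

\begin{proof}
For an HMM, data processing applied to Eq.~\eqref{eq:test} gives the lower bound $(1-\epsilon/2)\ln(2/\epsilon)-\ln2\geq8\ln n$.

Modify each copy of the quantum machine so that, with probability $16\gamma^4$, it instead draws two uniform entries from $X\cup\{\text{blank}\}$ at the start and marks only those. Its distance from $\pi_C$ is at most $32\gamma^4$, and it gives probability at least $16\gamma^4/(|X|+1)^2$ to each output in the support of $\pi_C$.

Since $t\ln t\leq(t-1)(1+\ln t)$ for $t\geq1$, we have $D(P\|Q)\leq\TV(P,Q)(1+\ln\max P/Q)$. Each copy thus has relative entropy $O(\gamma^4n^8)$. Additivity and data processing bound the total by $O(\ell\gamma^4n^8)=O(1/n)$.
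\end{proof}

\section{Contextual fraction and the performance gap}\label{sec:cf}

Although our model is not strongly contextual, contextuality is necessary for its hardness.

\begin{theorem}[The contextual fraction bounds the gap]\label{thm:cf}
Suppose that a QHMM with memory $N$ has error at most $\epsilon$ on an empirical model $e$. For every $\eta\in(0,1)$, some HMM with at most
\begin{equation}
\max(N,\log_2|X|)+3\log_2(1/\eta)+2
\end{equation}
bits of memory has error at most $\CF(e)+2\epsilon+2\eta$.
\end{theorem}

A small quantum memory can repeat only a few different answer strings, by the argument behind Nayak's bound~\cite{nayak}. This leaves few enough events that the noncontextual part of $e$ can be replaced by a short list of assignments, as in Newman's theorem~\cite{newman}.

\begin{proof}
Fix a context $C$, and feed its tokens to the QHMM twice in a fixed order. Let $p(g)$ be the probability that the first pass returns $g\in O^C$, and let $\rho_g$ be the resulting state. Let $\{A_g\}$ be the POVM describing the second pass. Put
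\begin{equation}
H_C=\{g:p(g)\geq\eta2^{-N}\},\qquad|H_C|\leq2^N/\eta.
\end{equation}
The two passes always agree under $e$, and $\sum_g\tr A_g=2^N$. Therefore
\begin{equation}
1-\epsilon\leq\sum_gp(g)\tr(A_g\rho_g)\leq p(H_C)+\eta.
\end{equation}
It follows that $e_C(H_C)\geq1-2\epsilon-\eta$.

Let $\nu$ satisfy Eq.~\eqref{eq:cf} with $c=\CF(e)$. Then $e_C(S)-\nu|_C(S)\leq\CF(e)$ for every event $S$. Draw $m=\lceil(2^N+|X|)/\eta^3\rceil$ independent assignments from $\nu$, with empirical distribution $\hat\nu$. There are at most $2^{|X|+2^N/\eta}$ pairs $(C,S)$ with $S\subseteq H_C$. For each pair, the inequality
\begin{equation}
\hat\nu|_C(S)\geq\nu|_C(S)-\eta
\end{equation}
fails with probability at most $\exp(-2m\eta^2)$. By the union bound, some sample satisfies all these inequalities. For that sample and any $S\subseteq O^C$, splitting $S$ along $H_C$ gives
\begin{equation}
e_C(S)-\hat\nu|_C(S)\leq(2\epsilon+\eta)+\CF(e)+\eta.
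\end{equation}

The HMM chooses one of the $m$ assignments uniformly at its first step and answers every token according to it. It has $m+1\leq4\max(2^N,|X|)/\eta^3$ states and the claimed error.
\end{proof}

The bound is asymptotically tight at every value of the contextual fraction, even against much larger classical models.

\begin{corollary}[Tightness]\label{cor:cf}
Let $n$ and $\epsilon$ be as in Theorem~\ref{thm:main}, and let $c\in[0,1]$. There is an empirical model $e^c$ with $\poly(n)$-bit tokens, contextuality number $0$, and $c-5\epsilon\leq\CF(e^c)\leq c$. On this model a QHMM with $\poly(n)$ memory has error at most $\epsilon$, and every HMM with at most $2^{n/2}$ bits has error at least $c-\epsilon$.
\end{corollary}

\begin{proof}
Let $e^c$ follow the model of Theorem~\ref{thm:main} with probability $c$, and output all zeros otherwise. Its contextuality number is $0$, and $\CF(e^c)\leq c$. The quantum model needs one extra random bit. Outputs of $e^c$ pass with probability at least $c(1-\epsilon/2)$, so Eq.~\eqref{eq:test} gives the classical lower bound. Comparing that bound with Theorem~\ref{thm:cf} at $\eta=\epsilon$ gives $\CF(e^c)\geq c-5\epsilon$.
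\end{proof}

\section{Strong $k$-contextuality and quantum memory}\label{sec:k}

One might hope to find a different exponential separation that the contextuality number does certify. With short tokens there is none, because $k$ also bounds quantum memory from below.

\begin{theorem}[Limits of strong $k$-contextuality]\label{thm:k}
Let $e$ have contextuality number $k$, and consider a QHMM with memory $N$.
\begin{enumerate}
\item[(a)] If the QHMM has error less than $1$, or has finite relative entropy $D(p\|e)$ on every admissible sequence, then
\begin{equation}
\log_2(k+1)\leq N\log_2(|X||O|+1).
\end{equation}
\item[(b)] If its output distribution has the same support as $e$ on every admissible sequence, then some HMM with at most $N\log_2(|X||O|+1)$ bits has finite $D(p\|e)$ on every admissible sequence.
\end{enumerate}
\end{theorem}

The idea is that recording a well-chosen answer halves the dimension of a subspace, which can happen at most $N$ times. This adapts the halving algorithm~\cite{littlestone} and is close in spirit to Aaronson's classical simulation of one-way quantum messages~\cite{aaronson}.

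\begin{proof}
Let $A_{x,o}=\Phi_{x,o}^\dagger(I)$, and let $V_{x,o}$ be the subspace on which $A_{x,o}$ acts as the identity. For fixed $x$ these subspaces are mutually orthogonal, since $\sum_oA_{x,o}=I$. For a list $L$ of pairs $(x,o)$, let $V_L$ be the intersection of the corresponding subspaces, with $V_\varnothing=\mathbb{C}^{2^N}$. There are at most $(|X||O|+1)^N$ lists of length at most $N$.

(a) Under either hypothesis, there is an $\alpha>0$ such that on every admissible sequence the output lies in the support of $e$ with probability at least $\alpha$. Fix a nonempty context $C$. We claim that some $g\in\supp(e_C)$ satisfies
\begin{equation}\label{eq:common}
\bigcap_{x\in C}V_{x,g(x)}\neq\{0\}.
\end{equation}
Otherwise, there is a $\kappa<1$ bounding the norm of $|C|^{-1}\sum_{x\in C}A_{x,g(x)}$ for all of the finitely many such $g$. Feed the QHMM every token of $C$, followed by $j$ independent uniform tokens of $C$. An output in the support must begin with some $g\in\supp(e_C)$ and then agree with $g$ another $j$ times. This has probability at most $\kappa^j$, which is less than $\alpha$ for large $j$. The claim follows.

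For each list $L$, define a global assignment $g_L$. Let $g_L(x)$ be the outcome $o$ with
\begin{equation}
\dim(V_L\cap V_{x,o})>\tfrac12\dim V_L
\end{equation}
if there is one, and a fixed default outcome otherwise. By orthogonality there is at most one such $o$.

Start with $L$ empty, and take $g$ as in Eq.~\eqref{eq:common}. While $g_L(x)\neq g(x)$ for some $x\in C$, append $(x,g(x))$ to $L$. Each step reduces $\dim V_L$ by at least half, and Eq.~\eqref{eq:common} keeps it positive. The process therefore stops within $N$ steps, at which point $g_L$ covers $C$. Thus the assignments $g_L$ with $|L|\leq N$ cover all contexts.

(b) Call $L$ \emph{possible} if its tokens lie in a context and its outcomes have positive probability there. By consistency, the choice of context does not matter. If $L$ is possible, the QHMM produces its outcomes with positive probability. From the resulting state it must repeat any one of them with certainty, so $V_L\neq\{0\}$.

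The HMM stores a possible list $L$, initially empty. On reading $x$, it finds the outcomes $o$ for which $L$ followed by $(x,o)$ is possible. On an admissible sequence there is at least one. If there is exactly one, it outputs that outcome and leaves $L$ unchanged. Otherwise it outputs the one minimizing $\dim(V_L\cap V_{x,o})$, and appends $(x,o)$. By orthogonality each addition reduces $\dim V_L$ by at least half, so $|L|\leq N$.

After a sequence from $C$, the final list extends to some $g\in\supp(e_C)$. Each unrecorded answer was the only possible one given part of that list, so it also agrees with $g$. The output therefore lies in the support of $e$.
\end{proof}

Part (a) also shows that the failure of $k$ in Theorem~\ref{thm:main} is stable under perturbation. Any empirical model on the same contexts, within distance $1/2$ of ours on each, is simulated by the same QHMM with error at most $3/4$. Its contextuality number then certifies only $\poly(n)$ bits. Yet every HMM with $2^{n/2}$ bits still has error at least $1/2-\epsilon$ on it.

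\section{Discussion}

Empirical models with short tokens admit exponential quantum memory advantages, and those advantages require contextuality. This supports the premise of Ref.~\cite{teo}. However, the contextuality number depends only on which outputs are possible, and staying within the support can be easy when matching the probabilities is hard. In our example a one-state HMM stays within the support by never marking anything.

For screening tasks, Theorem~\ref{thm:cf} gives a one-sided test: a small contextual fraction rules out a large error gap between an accurate quantum model and classical models of polynomially related memory. A large contextual fraction does not guarantee a gap. Corollary~\ref{cor:cf} says only that, asymptotically, no better bound in terms of that quantity is possible.

Two questions remain open. First, is there a superpolynomial separation in total variation when the tokens are short and the measurements in each context commute exactly? Theorem~\ref{thm:k}(b) excludes one under the finite relative entropy criterion, but its simulator does not reproduce probabilities. Second, can a separation of this kind be obtained at practical sizes, with a quantum model that is learned from data? We have not optimized the polynomial overheads, and they are far too large for an experiment.

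\appendix

\subsection{Proof of Lemma~\ref{lem:random}}

Two given points of the sequence coincide with probability at most $2^{-sr}$, and two given cells coincide with probability at most $2^{-ar}$. If $J_i\neq j$, then $z_i$ is independent of $W_j$ and belongs to it with probability $2^{-(a-s)r}$. There are at most $d^2=2^{14r\log_2r}$ pairs of tokens, and $sr=r^4$. With probability $1-o(1)$, none of these coincidences occurs.

Let $c_j$ count the labels equal to $j\geq1$. It is binomial with mean $T/(2K)=\gamma R/2$, so the Chernoff bound gives $\Pr[c_j>R]\leq2^{-R}$. With probability $1-o(1)$, every $c_j$ is at most $R$ and at least $T/4$ labels are $0$. The ranks of all tokens sum to $KR+T\leq2\gamma^2d\leq d/2$, which bounds $\omega$.

It remains to bound the defect. Define $E_x$ and $\Delta$ for the indexed sequence by treating $z_i$ and $W_j$ as related exactly when $J_i=j$. When there are no coincidences, this agrees with the original definition. Every $E_x$ has rank at most $2\gamma^2d$.

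Given the labels, $W_j$ is independent of $E_{W_j}$. Equation~\eqref{eq:iso} gives
\begin{equation}\label{eq:cell}
\E\big[\tr(\Pi_{W_j}E_{W_j})\mid\text{labels}\big]\leq2\gamma^2R.
\end{equation}
The cells therefore contribute at most $2\gamma^4d$ to $\E\Delta$. In the same way, a point with label $0$ contributes at most $2\gamma^2$.

Suppose now that $J_i=j\geq1$. The range of $E_{z_i}$ is spanned by the range of $E_{W_j}$ and the other $c_j-1$ points with label $j$. Given the labels and all other tokens, $z_i$ is uniform in $W_j$. By Eq.~\eqref{eq:iso}, its conditional expected contribution is at most
\begin{equation}
\frac3R\tr(\Pi_{W_j}E_{z_i})\leq\frac3R\big(\tr(\Pi_{W_j}E_{W_j})+c_j-1\big).
\end{equation}
We have $\E[c_j-1\mid J_i=j]\leq\gamma R/2$. Together with Eq.~\eqref{eq:cell}, this bounds the expected contribution by $6\gamma^2+3\gamma/2\leq2\gamma$.

Altogether $\E\Delta\leq2\gamma^4d+2\gamma T=4\gamma^4d$. By Markov's inequality, $\Delta\leq16\gamma^4d$ with probability at least $3/4$. Hence $\Pr[\mathcal{G}]\geq3/4-o(1)\geq1/2$. \hfill$\square$

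\subsection{Proof of Lemma~\ref{lem:spread}}

We use the Bonami--Beckner inequality~\cite{odonnell}: for a real function $f$ on a Boolean cube and $\rho\in[0,1]$,
\begin{equation}\label{eq:bb}
\sum_S\rho^{|S|}\hat f(S)^2\leq\big(\E|f|^{1+\rho}\big)^{2/(1+\rho)}.
\end{equation}

Since the signs $\sigma^j$ are uniform, a uniform point of a uniform cell is uniform. Thus $\E F=u$.

For the second moment, first let the maps $h^j$ be uniform among all maps $[a]\to[s]$, and define $F$ by averaging over $y$ in Eq.~\eqref{eq:member}. Then $\E F^2=\E f(z)f(z')$, where $z$ is uniform and
\begin{equation}
(z')^j_i=z^j_i\,\xi^j_{h^j(i)}.
\end{equation}
Here the $\xi^j\in\{\pm1\}^s$ are uniform, and $z$, $\xi$, and $h$ are independent.

Given $\xi$, the signs $\xi^j_{h^j(i)}$ are independent over $i$ and $j$, with means $\rho_j=s^{-1}\sum_\beta\xi^j_\beta$. Let $\rho=\max_j|\rho_j|$, and write $S_j$ for the part of $S$ in the $j$th factor. By Eq.~\eqref{eq:bb} and $0\leq f\leq1$,
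\begin{equation}
\begin{aligned}
\E[f(z)f(z')\mid\xi]&=\sum_S\hat f(S)^2\prod_j\rho_j^{|S_j|}\\
&\leq u^{2/(1+\rho)}\leq u^{2-2\rho}\leq u^2d^{4\rho}.
\end{aligned}
\end{equation}
Each $\rho_j$ is an average of $s$ independent uniform signs, so
\begin{equation}
\E\,d^{4\rho}\leq2r\exp\big(8(\ln d)^2/s\big)\leq4r,
\end{equation}
because $\ln d=7r\ln r$ and $s=r^3$.

Finally, each fiber has mean size $r^4$. By the Chernoff bound, all $r$ maps are balanced except with probability at most $2rs\exp(-r^2/3)\leq1/2$. Conditioning on this event at most doubles $\E F^2$, which gives $\E_WF^2\leq8ru^2$. \hfill$\square$

\end{document}
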